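# Optimal portfolios with a credit spread: existence can fail beyond logarithmic and power utility

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the interest rate on a loan depends on the borrower's portfolio, Krekel (2002) showed that logarithmic and power investors still have optimal strategies. We determine how far this extends among smooth utility functions whose relative risk aversion is bounded and bounded away from zero. Consider a Black–Scholes market with at least two stocks in which some investors wish to borrow. We prove that an optimal portfolio for terminal wealth, adapted to the stock prices, exists under every smooth credit spread if and only if the utility is logarithmic, of power type, or so risk averse that the investor never borrows. One arbitrarily small spread destroys existence for all utilities with non-constant risk aversion that falls somewhere below a given level. That level can be any number below the borrowing threshold. This spread depends on the composition of the portfolio. If consumption is allowed, existence can also fail with one stock and a step function spread, for suitable smooth utilities with risk aversion arbitrarily close to 1.

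## 1 Introduction

In the portfolio problem of Merton (1969, 1971), money is borrowed and lent at the same rate. Krekel (2002) lets the rate depend on the portfolio. He poses the problem for a general utility function and asks whether the maximum is attained. For logarithmic and power utility he shows that it is. His result covers step functions, frequency polygons and, in his last section, every bounded continuously differentiable rate on ℝⁿ.

One might expect these two utilities to be needed only for explicit formulae. That is the case when the drift of wealth is concave in the portfolio, where general existence theorems are due to Cvitanić and Karatzas (1992), Cuoco and Liu (2000), and El Karoui, Peng and Quenez (2001). A credit spread can destroy this concavity. For the related problem with closed non-convex constraints, Hu, Imkeller and Müller (2005) prove existence for exponential, power and logarithmic utility.

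We show that the restriction on the utility is essential. In a market with two or more stocks we construct a single C^∞ spread, as small as desired and non-decreasing in leverage. Consider the regular utilities of Section 2 whose risk aversion is somewhere below a prescribed level, itself below the borrowing threshold. Among these, *only* the logarithmic and power utilities have an optimal portfolio (Theorem 2). This holds for every horizon and initial wealth. With a matching existence theorem, it gives an exact classification (Corollary 1). Theorem 3 gives counterexamples with consumption for Krekel's own one-stock spreads.

The obstruction is that the optimal wealth equation has no strong solution. Barlow (1982) found scalar equations with continuous, strictly positive diffusion coefficient that behave in this way. Equations without strong solutions are known to arise in stochastic control; see Zhang (2017, Chapter 9) and Cox and Robinson (2023). The new feature here is that one smooth market makes this happen for a whole class of concave objectives, with Krekel's utilities as the only exceptions.

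## 2 Model

There are n stocks with constant drift vector b and invertible volatility matrix σ. They are driven by an n-dimensional Brownian motion W. As in Krekel (2002), the information is the augmented filtration of W, which is also that of the prices. The savings rate is r̄ > 0.

A **credit spread** is a bounded, lower semicontinuous function r: ℝⁿ → [r̄,∞) such that

- r(u) = r̄ whenever u′**1** ≤ 1;
- t ↦ r(tu) is non-decreasing on [0,∞) for every u.

Krekel's step functions and frequency polygons are credit spreads. They are piecewise constant, respectively continuous and piecewise linear, in u′**1**, with finitely many pieces.

We describe the portfolio weights u by the volatility vector v = σ′u, and put

$$\theta=\sigma^{-1}(b-\bar r\mathbf 1),\qquad q=\sigma^{-1}\mathbf 1,\qquad \kappa=|\theta|,\qquad m=q\cdot\theta .$$

Then u′**1** = q·v, and the expected rate of return is

$$G(v)=\bar r+\theta\cdot v-(r(u)-\bar r)(q\cdot v-1)^+ .$$

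Monotonicity along rays gives

$$G(pv)\ge pG(v)+(1-p)\bar r\qquad(0\le p\le1).\tag{1}$$

With consumption rate c, wealth satisfies

$$dX=X\,[G(v)\,dt+v\cdot dW]-c\,dt,\qquad X_0=x_0>0 .$$

A strategy is a progressively measurable pair (v, c/X) with c ≥ 0 and ∫₀ᵀ(|v|² + c/X) dt < ∞ a.s. It is called bounded if this pair is bounded. We write Y = ln X.

A utility U ∈ C^∞(0,∞) is **regular** if U′ > 0 and its relative risk aversion R_U(x) = −xU″(x)/U′(x) stays in a compact subset of (0,∞). Up to positive affine transformations, R_U is constant exactly for logarithmic and power utility. For regular utilities we consider

$$\max\;E\,U(X_T)\quad\text{with } c\equiv0,\tag{P}$$

$$\max\;E\Big[\int_0^Te^{-\delta t}U_1(c_t)\,dt+e^{-\delta T}U_2(X_T)\Big].\tag{C}$$

The static problem behind Krekel's formulae is

$$M^R(v)=G(v)-\tfrac12R|v|^2,\qquad h(R)=\max_v M^R(v)\qquad(R>0).$$

The function G is upper semicontinuous and of linear growth. Hence maximisers exist, are locally bounded in R, and have a Borel selection v\*(R). The function h is finite and convex. Without a spread the maximiser is θ/R, which involves borrowing exactly when R < m. We call m the **borrowing threshold**.

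To treat both problems together, put F(t,c) = 0 in (P) and F(t,c) = e^{−δt}U₁(c) in (C).

**Proposition 1 : Verification**

*Let V ∈ C^{1,2}([0,T]×(0,∞)) equal the terminal reward at t = T. Suppose that V_x > 0, that R = −xV_xx/V_x stays in a compact subset of (0,∞), and that*

$$V_t+xV_x\,h(R)+\max_c\{F(t,c)-cV_x\}=0.\tag{2}$$

*In (P) the last term is zero. In (C) assume that the maximum is attained at c\*(x) = xk(ln x), with k positive, bounded and Lipschitz.*

*Then the supremum is V(0,x₀), and bounded strategies approach it. A strategy is optimal if and only if, dt⊗P-almost everywhere, v_t maximises M^{R(t,X_t)} and, in (C), c_t = c\*(X_t).*

**Proof:** Define the loss rate

$$\ell(t,x,v,c)=-V_t-(xG(v)-c)V_x-\tfrac12x^2|v|^2V_{xx}-F(t,c).$$

By (2), ℓ ≥ 0, with equality exactly at the stated controls. Let Ξ be the realised total reward of a strategy.

*Upper bound.* We use the familiar device of adding a small reserve; see Herdegen, Hobson and Jerome (2021). Put X^ε = X + εe^{r̄t} and p = X/X^ε. The drift of V(t,X^ε) is −(F + ℓ^ε), where

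$$\ell^\varepsilon=\ell(t,X^\varepsilon,pv,c)+X^\varepsilon V_x(t,X^\varepsilon)\,[G(pv)-pG(v)-(1-p)\bar r].$$

By (1), ℓ^ε ≥ 0. The terms G(pv) cancel, so ℓ^ε → ℓ(t,X,v,c) as ε → 0.

In (P) we have F + ℓ^ε ≥ 0. In (C), equation (2) and the concavity of V give F + ℓ^ε ≥ F(t,1) − V_x(t,ε). Thus the local martingale V(t,X^ε) + ∫₀ᵗ(F + ℓ^ε) ds is bounded below, and is a supermartingale.

Since V increases in x, it follows that EΞ exists in [−∞,∞). If EΞ is finite, then EΞ + E∫ℓ^ε dt ≤ V(0,x₀+ε). Fatou's lemma yields

$$E\,\Xi\le V(0,x_0)-E\int_0^T\ell\,dt.\tag{3}$$

*Approximation.* Since R is bounded, xV_x is bounded by a polynomial in x and 1/x. Itô's formula therefore gives equality in (3) whenever v is bounded and c = c\*(X), where c\* = 0 in (P).

On a time grid, take v_t = v\*(R(t_j,X_{t_j})) for t_j ≤ t < t_{j+1}, and c = c\*(X). The wealth equation has a strong solution because k is Lipschitz. Since h is locally Lipschitz,

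$$\ell\le C\,X_tV_x(t,X_t)\,|R(t,X_t)-R(t_j,X_{t_j})|.$$

The coefficients of Y are bounded uniformly over all grids. Hence X_tV_x is bounded in L², and the last factor tends to zero in L² with the mesh. So the supremum is V(0,x₀).

By (3), an optimal strategy has ℓ = 0 almost everywhere. Conversely, a strategy with ℓ = 0 is bounded and attains the supremum. □

In particular, our results hold for any smaller admissible class that contains the bounded strategies.

**Remark 1**
Suppose that Y has bounded drift and that |v| lies between two positive constants. After an equivalent change of measure, Y is a Brownian motion run with a clock whose speed lies between two positive constants. So in any time interval, Y has positive probability of visiting any given level and accumulating local time there.

Section 3 shows that certain feedback rules cannot be carried out in the filtration of W. Section 4 treats (P), Section 5 treats (C), and Section 6 concludes.

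## 3 Rough Feedback Rules

Let f: ℝ → ℝ be Borel, and let ν be a non-zero finite measure of compact support. We call (f,ν) **rough** if there are exponents 0 ≤ 2α < β ≤ 1 and constants C₀ ≥ 1, 0 < c₀ ≤ 1/2, d₀ > 0 with the following properties.

1. ν([x−d,x+d]) ≤ C₀d^β for all x and all d > 0.
2. For x ∈ supp ν and 0 < |Δ| ≤ d₀, there is an interval I ⊂ [x−C₀|Δ|, x+C₀|Δ|] of length c₀|Δ| such that

$$|f(z+\Delta')-f(z)|\ge c_0|\Delta|^\alpha\qquad\text{for } z\in I,\ |\Delta'-\Delta|\le c_0|\Delta| .$$

**Lemma 1 : Two rough pairs**

*(a) The Weierstrass function f₁(z) = Σ_{k≥0} 2^{−k}cos(8^kπz), with Lebesgue measure on any non-degenerate compact interval, is rough.*

*(b) Let 𝒞 be the middle-thirds Cantor set. Put f₂ = (−1)^k on its gaps of length 3^{−k}, and f₂ = 1 elsewhere. Then f₂, with the Cantor measure, is rough.*

**Proof:** *(a)* Take α = 1/3 and β = 1. The function f₁ is 1/3-Hölder, say with constant H ≥ 1.

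Compare its values at neighbouring points of 8^{−k}ℤ. The terms of index above k agree, and term k changes by 2·2^{−k}. The earlier terms change by at most (π/3)2^{−k} in total. So the two values differ by at least 2^{−k−1}.

Put B₀ = (4H)³. For small Δ, choose k with B₀|Δ| ≤ 8^{−k} < 8B₀|Δ|. The values at two neighbouring grid points enclosing x differ by at least 2H|Δ|^{1/3}. Walk from one of these points towards the other in steps of Δ. There are at most 8B₀ full steps, and the remainder changes f₁ by at most H|Δ|^{1/3}. Hence some step changes f₁ by at least H|Δ|^{1/3}/(8B₀).

For small c₀, Hölder continuity preserves half of this bound when the end points of that step move by at most 2c₀|Δ|. This gives property 2.

*(b)* Take α = 0 and β = ln 2/ln 3, for which property 1 is standard. By symmetry let Δ > 0 be small, and choose k with 3Δ ≤ 3^{−k} < 9Δ. There is a gap (g₁,g₂) of length 3^{−k} inside [x−27Δ, x+27Δ].

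Choose l with l − k odd and Δ/90 < 3^{−l} ≤ Δ/10. Then (g₂+3^{−l}, g₂+2·3^{−l}) is a gap on which f₂ has the opposite sign. Let w be its midpoint, and let I have centre w − Δ and length Δ/300. If z ∈ I and |Δ′−Δ| ≤ Δ/300, then z lies in the first gap and z + Δ′ in the second. □

The next result is of the type proved by Barlow (1982), and follows his idea of tracking the distance between two nearby solutions. Perturbing the driving Brownian motion is a technique from Tsirelson (1997) and Le Jan and Raimond (2004). We need a local version that allows vector coefficients, non-Markovian controls and roughness on a null set, so we give a full proof.

**Proposition 2 : No adapted process follows a rough rule**

*Let (f,ν) be rough, Φ: ℝⁿ → ℝ Lipschitz, t₁ ∈ [0,T), and τ a stopping time with values in [t₁,T]. Let Z be an Itô process in the filtration of W. Suppose that, almost everywhere on [t₁,τ] and for a constant K ≥ 1,*

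$$dZ=\mu\,dt+a\cdot dW,\qquad |\mu|\le K,\qquad K^{-1}\le|a|\le K,\qquad \Phi(a_t)=f(Z_t).$$

*Let L^x be the local time of Z at x, counted from t₁, and put Λ_t = ∫L_t^x ν(dx). Then Λ_τ = 0 a.s.*

**Proof:** Extend W to all times. Continue Z after τ with μ = 0 and with a equal to a fixed unit vector. In Steps 2–4 the constants do not depend on ε or d.

*Step 1: A perturbed copy.* Let W̃ be an independent copy of W, and let (𝒢_t) be the augmented filtration of (W,W̃). For 0 < ε ≤ π/3 put W^ε = W cos ε + W̃ sin ε, which is a 𝒢-Brownian motion.

The objects Z, μ, a, τ are functionals of W. Let Z^ε, μ^ε, a^ε, τ^ε be the same functionals of W^ε. Put D = Z^ε − Z and τ̄ = τ ∧ τ^ε. Since W^ε → W and all W^ε have the same law, Lusin's theorem gives

$$\sup_{[t_1,T]}|D|\to0,\qquad \bar\tau\to\tau\qquad\text{in probability as }\varepsilon\to0.\tag{4}$$

This is where adaptedness to W is used. Moreover,

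$$\frac{d\langle D\rangle}{dt}=\cos\varepsilon\,|a-a^\varepsilon|^2+(1-\cos\varepsilon)(|a|^2+|a^\varepsilon|^2).$$

Hence, almost everywhere on [t₁,τ̄],

$$\frac{d\langle D\rangle}{dt}\ge C^{-1}|f(Z+D)-f(Z)|^2,\tag{5}$$

where C depends only on Φ.

*Step 2: An upper bound near the diagonal.* Tanaka's formula bounds the expected local times of D on [t₁,T], uniformly in the level and in ε. By the occupation formula,

$$E\int_{t_1}^T 1_{\{|D|\le3d\}}\,d\langle D\rangle\le Cd.\tag{6}$$

*Step 3: One time window.* Let 0 < d ≤ min{1, d₀/2, c₀/(4K)}. Let s be a stopping time, and work on the event

$$\{t_1\le s\le\bar\tau,\ Z_s\in\operatorname{supp}\nu,\ d\le|D_s|\le2d\}.$$

We claim that, with 𝒢_s-conditional probability at least a constant p > 0,

$$s+d^2>\bar\tau\qquad\text{or}\qquad\int_s^{s+d^2}1_{\{|D|\le3d\}}\,d\langle D\rangle\ge c_3d^{2+2\alpha}.\tag{7}$$

After s, the martingale part of Z is a Brownian motion B independent of 𝒢_s, run at a speed in [K^{−2},K²]. By scaling, there are p, c₁ > 0 such that the following has probability at least 2p: before time d²/K², B spends at least K²c₁d² in every interval of length c₀d/2 inside [−2C₀d,2C₀d]. Indeed, B covers this range with positive probability, and then the least of these occupation times is positive.

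The drift of Z over the window is at most c₀d/4. So the following event E₁ has conditional probability at least 2p: during [s,s+d²], Z spends at least c₁d² in every interval of length c₀d inside [Z_s−2C₀d, Z_s+2C₀d].

Let ζ be the first time after s at which |D − D_s| = c₀d, capped at s + d². Put

$$E_2=\{|D_\zeta-D_s|=c_0d,\ \langle D\rangle_\zeta-\langle D\rangle_s\le c_2d^2\}.$$

On E₂ the martingale part of D moves by at least c₀d/2. The maximal inequality bounds the conditional probability of E₂ by 4c₂/c₀². We choose c₂ so that this equals p.

Consider E₁ \ E₂, and suppose s + d² ≤ τ̄. Up to ζ we have |D| ≤ 3d. If ⟨D⟩ gains more than c₂d² by then, (7) holds. Otherwise |D − D_s| ≤ c₀d throughout the window. Apply property 2 with x = Z_s and Δ = D_s. By E₁, we get |f(Z+D) − f(Z)| ≥ c₀d^α for a total time of at least c₁d². Now (5) gives (7).

*Step 4: Counting windows.* Let

$$\mathcal S=\{t\in[t_1,\bar\tau]: Z_t\in\operatorname{supp}\nu,\ d\le|D_t|\le2d\}.$$

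Let s₁ be the first point of this closed set, and s_{j+1} its first point at or after s_j + d². Let N be the number of such times. The windows [s_j,s_j+d²) are disjoint and cover 𝒮. At most one of them extends beyond τ̄. From (6) and (7),

$$p\,EN\le1+Cd^{-1-2\alpha}.$$

For a window starting at s, put O = max|Z − Z_s| over the window. Tanaka's formula, applied from the first visit to x, gives

$$E[L^x_{s+d^2}-L^x_s\mid\mathcal G_s]\le Cd\;P(|x-Z_s|\le O\mid\mathcal G_s).$$

Integrate against ν, and use property 1 and E[O | 𝒢_s] ≤ Cd. The conditional expected gain of Λ in the window is then at most Cd^{1+β}. Since dΛ is carried by {Z ∈ supp ν},

$$E\int_{t_1}^{\bar\tau}1_{\{d\le|D|\le2d\}}\,d\Lambda\le Cd^{1+\beta}EN\le Cd^{\beta-2\alpha}.$$

As β > 2α, we can sum over the scales d/2, d/4, … to obtain

$$E\int_{t_1}^{\bar\tau}1_{\{0<|D|\le d\}}\,d\Lambda\le Cd^{\beta-2\alpha}.\tag{8}$$

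*Step 5: The diagonal has no mass.* Fix ε and x. The planar process ξ = (Z−x, Z^ε−x) has bounded coefficients. Its diffusion matrix is at least (1−cos ε)K^{−2} times the identity.

The function (|ξ|²+η²)^{1/2} is convex and 1-Lipschitz, and its Laplacian is at least (|ξ|²+η²)^{−1/2}. Itô's formula and η → 0 give E∫_{t₁}^T |ξ_t|^{−1} dt < ∞.

Let χ be smooth and supported in the unit disc, with 0 ≤ χ ≤ 1 and χ(0) = 1. Apply Tanaka's formula and the product rule to |Z−x|χ(ξ/η). For η ≤ 1 this gives

$$E\int_{t_1}^T\chi(\xi/\eta)\,dL^x\le\eta+\frac C\eta E\int_{t_1}^T1_{\{|\xi|\le\eta\}}dt\le\eta+C\,E\int_{t_1}^T\frac{1_{\{|\xi|\le\eta\}}}{|\xi|}\,dt .$$

The right side tends to zero with η. On the support of dL^x, D = 0 means ξ = 0. Thus dL^x does not charge {D = 0}, and by Fubini's theorem neither does dΛ.

*Step 6: Conclusion.* Step 5 and (8) give

$$E\big[\Lambda_{\bar\tau};\ \sup\nolimits_{[t_1,T]}|D|\le d\big]\le Cd^{\beta-2\alpha}.$$

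Let ε → 0, using (4), the continuity of Λ and Fatou's lemma. We obtain EΛ_τ ≤ Cd^{β−2α}. Now let d → 0. □

## 4 Terminal Wealth

Throughout this section m > 0, so that some investors wish to borrow. From now on we regard the risk aversion R of the value function as a function of t and y = ln x.

### 4.1 The value function

We construct V from its risk aversion. For a constant interest rate, equation (9) below is a form of Black's equation for risk tolerance; see He and Huang (1994).

**Lemma 2 : A classical solution**

*Let U be regular, with R_U taking values in a compact interval I ⊂ (0,∞). Suppose that h is smooth and h′ < 0 near I. Then (P) has a function V as in Proposition 1. Its risk aversion R belongs to C^{1,2}([0,T]×ℝ) and takes values in I.*

**Proof:** Put g(R) = (1−R)h(R), and consider

$$R_t=\partial_y\big(h'(R)R_y\big)+g'(R)R_y,\qquad R(T,y)=R_U(e^y).\tag{9}$$

Modify h′ and g′ away from I so that they are smooth on ℝ and constant near ±∞, with −h′ between two positive constants. After time reversal, (9) is a uniformly parabolic quasilinear equation in divergence form, with smooth coefficients and bounded smooth data. Such a Cauchy problem has a bounded solution of class C^{1,2} on the closed strip (Ladyženskaja, Solonnikov and Ural'ceva 1968, Chapter V, Theorem 8.1).

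With h extended as a primitive of the modified h′, the bounded function H = h(R) satisfies H_t = h′(R)H_yy + g′(R)H_y. The coefficients are bounded, so the maximum principle shows that R stays in I. The modification therefore has no effect.

Put J = ∂_y h(R) + (1−R)h(R), so that R_t = J_y. Define

$$w(t,y)=\ln\big(e^yU'(e^y)\big)+\int_t^TJ(s,y)\,ds,$$

$$V(t,e^y)=U(e^y)+\int_t^Te^{w(s,y)}h(R(s,y))\,ds.$$

Then w_y = 1 − R, and ∂_y(e^w h(R)) = e^wJ = −∂_t e^w. Hence xV_x = e^w. It follows that −xV_xx/V_x = R and V_t = −xV_x h(R). □

**Theorem 1 : Cases in which the maximum exists**

*Let r be a C^∞ credit spread. There is A ∈ (0,m), depending on r, such that (P) has a solution for every regular U for which R_U is constant or R_U ≥ A everywhere.*

**Proof:** For constant R_U this is Krekel's result. His explicit value functions satisfy Proposition 1.

For the other case, note that

$$M^R(v)\le\bar r+\frac{\kappa^2}{2R}-\frac R2\,|v-\theta/R|^2,$$

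with equality when q·v ≤ 1. So θ/R is the unique maximiser for R ≥ m, and all maximisers tend to θ/m as R → m.

The smooth function G is affine on a half-space whose boundary contains θ/m. Hence the Hessian of M^m at θ/m is −m times the identity. By the implicit function theorem, the maximiser v\*(R) is unique, smooth and non-zero near [A,∞) for some A ∈ (0,m). There h′ = −|v\*|²/2 < 0, and Lemma 2 applies.

The feedback v\*(R(t,y)) is bounded and locally Lipschitz in y. So the wealth equation has a strong solution, which is optimal by Proposition 1. □

### 4.2 One spread against all other utilities

**Theorem 2 : Only logarithmic and power utility survive**

*Let n ≥ 2, 0 < A < m and λ₀ > 0. There is a C^∞ credit spread with r̄ ≤ r ≤ r̄ + λ₀ that has the following property. For every T > 0, every x₀ > 0 and every regular U with inf R_U < A, problem (P) has a solution if and only if R_U is constant.*

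**Proof:** We arrange that the length of the best static portfolio depends smoothly on R, while its direction oscillates like f₁.

*Parameters.* Put e₁ = θ/κ, and choose a unit vector e₂ orthogonal to it. Fix ρ\* with κ/m < ρ\* < κ/A. We have |θ−λq| = κ − λm/κ + O(λ²). So for small λ ∈ (0,λ₀],

$$\kappa_1:=\kappa-\lambda/\rho^*>|\theta-\lambda q|,\qquad \rho_0:=\kappa_1/A>\rho^* .$$

Define

$$\varphi(v)=\theta\cdot v-\kappa_1|v|-\lambda,\qquad \omega=\tfrac12\varphi(\rho_0e_1)>0 .$$

Let S be smooth and convex, with S = 0 on (−∞,0] and S′ = 1 on [ω,∞). Then 0 ≤ S′ ≤ 1, and S(z) ≤ zS′(z) ≤ z for z ≥ 0.

Choose η ∈ (0,1/2) with ρ₀(κ cos 2η − κ₁) ≥ λ + ω. Put

$$\gamma(\rho)=\rho\big(e_1\cos(\eta f_1(\rho))+e_2\sin(\eta f_1(\rho))\big),$$

$$\Gamma=\{\rho e_1:0\le\rho\le\rho_0\}\cup\{\gamma(\rho):\rho\ge\rho_0\}.$$

Since |f₁| ≤ 2, we have φ(γ(ρ)) ≥ ω for all ρ ≥ ρ₀.

Let ε₀ = min{λ, (κ₁−|θ−λq|)/|q|}. The closed set Γ is the zero set of a smooth non-negative function that is bounded together with its gradient. Multiplying by a small multiple of e^{−|v|²}, we obtain a smooth ψ ≥ 0 with zero set Γ and

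$$\psi+|v\cdot\nabla\psi|\le\varepsilon_0/2 .$$

*The spread.* Write s = q·v = u′**1**, and define

$$r(u)=\bar r+\frac{S(\varphi(v)+\psi(v))}{s-1}\quad(s>1),\qquad r(u)=\bar r\quad(s\le1).\tag{10}$$

We have φ = λ(s−1) − Q, where

$$Q(v)=\kappa_1|v|-(\theta-\lambda q)\cdot v\ge\varepsilon_0s^+ .$$

For s ≤ 1 this gives φ + ψ ≤ −ε₀/2. Thus r = r̄ on a neighbourhood of that half-space, and r is smooth. For s > 1 we have φ + ψ ≤ λ(s−1), so r ≤ r̄ + λ.

To check monotonicity along rays, write ∂ = v·∇ and z = φ + ψ. Note that ∂s = s and ∂Q = Q. Where z ≤ 0 we have ∂r = 0. Where z > 0,

$$(s-1)^2\,\partial r=(s-1)S'(z)\,\partial z-sS(z)\ge S'(z)\big[Q+(s-1)\partial\psi-s\psi\big]\ge0 .$$

So r is a credit spread.

*The static problem.* By (10),

$$G(v)=\bar r+\lambda+\kappa_1|v|+\varphi(v)-S(\varphi(v)+\psi(v)).$$

Put G₀(ρ) = r̄ + κρ − S(λρ/ρ\* − λ). This function is smooth and concave. Its derivative lies in [κ₁,κ] and equals κ₁ for ρ ≥ ρ₀.

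The function z − S(z) is non-decreasing, and constant on [ω,∞). Also φ(v) ≤ φ(|v|e₁) = λ|v|/ρ\* − λ. Therefore

- G(v) ≤ G₀(|v|) everywhere, with equality on Γ;
- G(v) ≤ G₀(|v|) − ψ(v) for |v| ≥ ρ₀.

Since Γ contains a point of every length,

$$h(R)=\max_{\rho\ge0}\{G_0(\rho)-\tfrac12R\rho^2\}.$$

The maximising radius ρ(R) is the unique solution of G₀′(ρ) = Rρ. It is smooth in R and lies in [κ₁/R, κ/R]. Thus h is smooth, h′ = −ρ(R)²/2 < 0, and every maximiser of M^R has length ρ(R).

For R < A we have ρ(R) = κ₁/R > ρ₀. Hence

$$\gamma(\kappa_1/R)\ \text{ is the only maximiser of }M^R\qquad(R<A).\tag{11}$$

*Non-existence.* If R_U is constant, Theorem 1 applies. Suppose that R_U is not constant and inf R_U < A. Take V and R(t,y) from Lemma 2.

There is a point at which R_U < A and R_U′ ≠ 0. Otherwise R_U would be constant on a component of {R_U < A}, and by continuity that component would be all of (0,∞). Hence there is a rectangle [t₀,T]×[y₁,y₂], with non-empty interior, on which R < A and R_y ≠ 0.

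Suppose that an optimal strategy exists. By Proposition 1, Y has bounded drift, and |v_t| = ρ(R(t,Y_t)) lies between two positive constants. By Remark 1 and path continuity, there is t₁ ∈ (t₀,T) with P(y₁ < Y_{t₁} < y₂) > 0. Let τ be the first time from t₁ on at which Y ∉ (y₁,y₂), capped at T. Then P(τ > t₁) > 0.

Put Z_t = κ₁/R(t,Y_t). By Itô's formula and (11), on [t₁,τ] the process Z has bounded drift and diffusion vector

$$a_t=-\frac{\kappa_1R_y}{R^2}(t,Y_t)\;\gamma(Z_t).$$

These vectors lie in a compact set on which a·e₁ ≠ 0. On that set, the function

$$\Phi(a)=\eta^{-1}\arctan\frac{a\cdot e_2}{a\cdot e_1}$$

is Lipschitz, so it has a Lipschitz extension to ℝⁿ. By construction, Φ(a_t) = f₁(Z_t).

Apply Proposition 2, with ν the Lebesgue measure on a compact interval containing all values of Z. The occupation formula gives

$$0=\Lambda_\tau=\int_{t_1}^\tau|a_t|^2dt .$$

This contradicts P(τ > t₁) > 0. □

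Theorem 1 shows that A = m is impossible in Theorem 2. The two theorems together give the classification.

**Corollary 1 : The exact range of the existence theorem**

*Let n ≥ 2 and m > 0, fix T and x₀, and let U be regular. Problem (P) has a solution for every C^∞ credit spread if and only if R_U is constant or R_U ≥ m everywhere.*

In the second case the optimal portfolio is θ/R(t,Y_t) with R ≥ m, so the investor never takes a loan.

**Example 1**
Take two independent stocks, each with Krekel's parameters b = 12% and σ = 20%, and let r̄ = 5%. Then m = 3.5. There is a smooth spread of at most one basis point under which every regular investor with non-constant risk aversion, somewhere below 3.49, has no optimal portfolio. Under this spread ln x and √x both have optimal portfolios, but ln x + ε√x has none for any ε > 0.

**Remark 2**
In Theorem 2 the supremum is attained in the weak formulation. For a scalar Brownian motion B, solve

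$$dY=(G_0(\rho)-\tfrac12\rho^2)\,dt+\rho\,dB,\qquad\rho=\rho(R(t,Y)).$$

Choose measurably a unit vector e with ρe ∈ Γ. Put dW = e dB + (Id − ee′)dW̃, with W̃ an independent n-dimensional Brownian motion. Then W is a Brownian motion, and v = ρe has loss rate zero. Theorem 2 shows that this portfolio cannot be computed from the stock prices.

## 5 Consumption

We now take one stock, with σ > 0, and Krekel's own spreads. In his Examples 4 and 5 the optimal constant control jumps as the market parameters vary. At a jump, the static problem has two maximisers. A single such tie can destroy existence.

**Theorem 3 : Step functions and frequency polygons**

*Let n = 1, and let r be a step function or frequency polygon. Suppose that M^Θ has two distinct maximisers for some Θ > 0. Let δ > (1−Θ)h(Θ) and ε > 0. Then there are regular utilities U₁ and U₂, with |R_{U_i} − Θ| ≤ ε everywhere, such that (C) has no solution for any T > 0 and x₀ > 0.*

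**Proof:**

*The static problem.* We have b > r̄, since otherwise θ/Θ would be the only maximiser. Thus h > r̄, and for R near Θ all maximisers lie in a fixed compact subset of (0,∞).

Let v₁ < v₂ maximise M^Θ. If v maximises M^R, adding the two optimality inequalities gives (R−Θ)(v_i²−v²) ≥ 0. Hence

$$v\le v_1\ \text{ if }R>\Theta,\qquad v\ge v_2\ \text{ if }R<\Theta.\tag{12}$$

Every maximiser is a break point of r or the apex of one of finitely many parabolas. So at each R, the continuous function h equals one of finitely many rational functions. Distinct rational functions agree at only finitely many points. Therefore h agrees with a single rational function h₊ just to the right of Θ, and with a single h₋ just to the left. Neither has a pole at Θ.

*The utilities.* We prescribe the value function and recover the preferences, as in the inverse approach of He and Huang (1994).

Choose a bounded smooth function g, with bounded derivatives, that vanishes to infinite order on 𝒞 and has the sign of f₂ off 𝒞. It is obtained by placing bumps of rapidly decreasing height on the gaps and adding a positive function outside [0,1]. Its positive and negative parts g^± are smooth too. For small η > 0 put

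$$R(y)=\Theta+\eta g(y),\qquad H(y)=h(R(y))=h_+(\Theta+\eta g^+)+h_-(\Theta-\eta g^-)-h(\Theta).$$

Then H is smooth, and H − h(Θ) is O(η) in C². Define

$$k=\frac{\delta-H'-(1-R)H}{R}.$$

As η → 0, k converges in C¹ to the positive constant (δ − (1−Θ)h(Θ))/Θ. For small η, the map c\*(x) = xk(ln x) is therefore a diffeomorphism of (0,∞). Define the utilities by U₂(1) = 0 and

$$U_2'(e^y)=\exp\Big(-\int_0^yR(z)\,dz\Big),$$

$$U_1(c^*(x))=\delta U_2(x)-xU_2'(x)H(\ln x)+c^*(x)U_2'(x).\tag{13}$$

Differentiating (13) and using the definition of k gives U₁′(c\*(x)) = U₂′(x). Consequently

$$R_{U_2}(e^y)=R(y),\qquad R_{U_1}(c^*(e^y))=\frac{R(y)}{1+k'(y)/k(y)} .$$

For small η both utilities are regular, with risk aversion within ε of Θ. Moreover, c\*(x) maximises U₁(c) − cU₂′(x). So (13) says that V(t,x) = e^{−δt}U₂(x) satisfies (2), for every T.

*Non-existence.* Suppose that an optimal strategy exists. By Proposition 1, Y has bounded drift and v stays in a compact subset of (0,∞). In particular, Y spends no time in the null set 𝒞.

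Let Φ be Lipschitz, equal to 1 on (−∞,v₁] and to −1 on [v₂,∞). By (12), Φ(v_t) = f₂(Y_t) almost everywhere. Apply Proposition 2 with Z = Y, t₁ = 0, τ = T and the Cantor measure ν. It gives ∫E L_T^x ν(dx) = 0. But Remark 1 gives E L_T^x > 0 for every x, a contradiction. □

**Remark 3**
A tie occurs for every step function that jumps at some leverage u₀ > 1 and whose highest rate is below b. Otherwise the optimal leverage would be unique for each R, hence continuous in R. It tends to 0 as R → ∞ and to ∞ as R → 0, so it would approach u₀ from above. Since G jumps down there, this contradicts the continuity of h.

**Example 2**
Let b = 14% and σ = 20%. Let r(u) = 5% for u ≤ 1.5 and r(u) = 6% for u > 1.5. The logarithmic investor attains the maximal growth rate of 14% at both u = 1.5 and u = 2. So for every δ > 0, there are smooth utilities with risk aversion uniformly as close to 1 as desired for which no optimal consumption and investment plan exists.

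## 6 Conclusions

**Convergence of controls**
For logarithmic and power utility, Krekel obtains convergence of approximating controls when the static maximiser is unique. This does not extend either. Take the spread of Theorem 2 and a regular utility whose risk aversion is non-constant with supremum below A. By (11), the static maximiser is unique in every state, and by Proposition 1 there are uniformly bounded maximising sequences. None of them converges in dt⊗P-measure. Since G is continuous and the terminal utilities are uniformly integrable, a limit would be an optimal strategy.

**Closing remarks**
With at least two stocks, logarithmic and power utility are the only regular utilities with risk aversion somewhere below the borrowing threshold that have an optimal portfolio under every smooth credit spread. The spread of Theorem 2 depends on the composition of the portfolio, as Krekel's general model allows. Theorem 3 uses spreads that depend on leverage alone, but it needs consumption and specially constructed utilities. Neither theorem asserts non-existence for pure terminal wealth when the spread depends on leverage alone.
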